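\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\Efree}{\mathcal{E}_{\mathrm{free}}}
\newcommand{\Edep}{\mathcal{E}_{\mathrm{dep}}}
\newcommand{\sech}{\operatorname{sech}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Optimal Reweighting of the Truncated Likelihood\\ in Logistic Neural Mixed-Effects Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The neural generalized mixed-effects model (NGMM) of Slavutsky, Salazar and Blei is fit by restricting a Gaussian random effect to $[-M,M]$, which leaves a log-likelihood error that decays like $e^{-M^2/2}$. We determine how much of this error can be removed by replacing the Gaussian density on the interval with nonnegative weights that do not depend on the responses or the fixed effects. We treat logistic responses with group-level random-effects covariates, a fixed group size, fixed effects in $[-B,B]$, and a random-effect scale in $[r_0,r_1]$. If one set of weights must serve all scales and $0<r_0<r_1$, the optimal worst-case error is $\exp\{-(1+o(1))M^2\}$, the square of the Gaussian tail. If $0=r_0<r_1$, the exponent $1$ drops to an explicit constant in $(1/2,1)$, which tends to $1/2$ as $B$ grows. If the weights may vary with the scale and $r_0>0$, the optimal error is doubly exponential, $\exp\{-(c_B+o(1))(M/r_0)e^{r_0M/2}\}$, where $c_B$ is given by an elliptic integral. In each of these three cases we construct explicit weights that keep the objective differentiable, and we prove a matching lower bound.
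\end{abstract}

\section{Introduction}

Binary outcomes are often collected in groups: test answers from one school, diagnoses from one hospital, or image labels from one laboratory site. A mixed-effects model accounts for the dependence within a group through a shared latent variable. Its likelihood is an integral over that variable, and for logistic responses the integral has to be approximated.

\citet{ssb} introduced the \emph{neural generalized mixed-effects model} (NGMM), in which both parts of the predictor are neural networks. For binary responses and group-level covariates $z_j$, the model is
\begin{equation}\label{eq:model}
\Pr(y_{ij}=1\mid x_{ij},z_j,\gamma_j)=\sigma\bigl(f_\theta(x_{ij})+g_\psi(z_j)^\top\gamma_j\bigr),
\qquad \gamma_j\sim\mathcal N(0,I),
\end{equation}
where $\sigma(t)=1/(1+e^{-t})$. They write the random term as $r\xi$, with \emph{scale} $r=\|g_\psi(z_j)\|$ and $\xi\sim\mathcal N(0,1)$, and integrate only over $|\xi|\le M$. Their main theorem bounds the resulting log-likelihood error by a constant times $M^{-1}e^{-M^2/2}$.

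This Gaussian-tail rate is the prior mass that truncation discards. However, the conditional likelihood is analytic in $\xi$, so its values inside the interval carry information about its values outside. We may therefore try to compensate for the missing tails by changing the weights inside the interval. The weights should be nonnegative, because NGMM evaluates the integral on the log scale. They should also be chosen in advance, without reference to the responses or the fixed effects. \emph{What is the smallest error that such weights can achieve?}

We study this question when $|f_\theta|\le B$ and $r\in[r_0,r_1]$. The answer depends on whether the weights are \emph{scale-free}, as the Gaussian density of $\xi$ is, or may depend on $r$. Table~\ref{tab:rates} summarizes the results. Scale-free weights can double the Gaussian exponent $1/2$, but over a nondegenerate interval of scales they cannot do more. Scale-dependent weights achieve a doubly exponential rate, provided that the scale is bounded away from zero.

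\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lcc}
\hline
Weights on $[-M,M]$ & $0=r_0<r_1$ & $0<r_0<r_1$\\
\hline
Gaussian density \citep{ssb} & $\sim M^2/2$ & $\sim M^2/2$\\
Best scale-free weights & $\sim\kappa_BM^2$ & $\sim M^2$\\
Best scale-dependent weights & $\asymp M^2$ & $\sim c_B\,(M/r_0)\,e^{r_0M/2}$\\
\hline
\end{tabular}
\caption{Negative logarithm of the worst-case log-likelihood error as $M\to\infty$, for a fixed group size. The constants $\kappa_B\in(1/2,1)$ and $c_B>0$ are given in Theorems~\ref{thm:free} and~\ref{thm:dep}.}
\label{tab:rates}
\end{table}

We review earlier work in \S\ref{sec:related}. In \S\ref{sec:method} we define the approximation problem and construct the weights. The optimal rates are stated in \S\ref{sec:theory}, and \S\ref{sec:discussion} discusses their scope. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Related work}\label{sec:related}

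Numerical work on logistic-normal integrals has mostly concerned the number of evaluations. \citet{crouch} use the trapezoidal rule, \citet{lesaffre} document the sensitivity of logistic mixed models to the number of Gauss--Hermite nodes, and \citet{stringer} analyze adaptive quadrature. \citet{li} approximates the link by minimax normal-scale mixtures. For Gaussian responses, \citet{ma} study the best approximation by a mixing distribution with a given number of atoms. Our constraint is on the range of the nodes, and their number is unrestricted.

The closest work is that of \citet{pw20}, who observed that truncation need not be the best way to approximate a Gaussian by a distribution on $[-M,M]$. For the Laplace transform on the unit disc they obtain the optimal order $e^{-\Theta(M^2\log M)}$, whereas for the characteristic function on the line the order $e^{-\Theta(M^2)}$ of truncation is optimal. Earlier, \citet{pw14} showed that, after convolution with Gaussian noise, every such distribution has total variation error at least $e^{-O(M^2)}$. This rules out a doubly exponential rate for Gaussian responses. Neither paper treats logistic likelihoods or identifies the constant in the exponent. We are not aware of earlier optimal rates for the problem considered here.

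Our proofs use several classical ideas. The scale-free weights come from a Carleman formula for analytic continuation \citep{aizenberg}. The potential that enters this formula is built in the manner of \citet{mhaskar} and \citet{buyarov}; see \citet{levin} for Green potentials. The scale-dependent weights transplant a Gauss rule by a conformal map, as in \citet{hale}. To locate the extreme node of that rule we adapt the principle behind the incomplete polynomials of \citet{lorentz}.

\section{Reweighted NGMM}\label{sec:method}

This section defines the class of approximations and presents two constructions, one scale-free and one scale-dependent.

\subsection{Approximate marginal likelihood}

Consider one group of size $n\ge1$, with responses $y\in\{0,1\}^n$ and fixed effects $f_i=f_\theta(x_i)$. Let $\mu$ be the standard Gaussian measure and $\phi$ its density. For a finite nonnegative measure $\nu$ on $\R$, define
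\begin{equation}\label{eq:lik}
p_\nu(y\mid f,r)\coloneqq\int G_{y,f,r}(\xi)\,\nu(d\xi),
\qquad
G_{y,f,r}(\xi)\coloneqq\prod_{i=1}^n\sigma\bigl((2y_i-1)(f_i+r\xi)\bigr).
\end{equation}
The exact marginal likelihood in model \eqref{eq:model} is $p_\mu$. The truncated likelihood of \citet{ssb} takes $\nu$ to be the restriction of $\mu$ to $[-M,M]$.

Fix $B>0$ and $0\le r_0\le r_1<\infty$. The worst-case error of $\nu$ at scale $r$ is
\begin{equation}
\Err(\nu,r)\coloneqq\max_{y\in\{0,1\}^n}\ \sup_{f\in[-B,B]^n}\bigl|\log p_\nu(y\mid f,r)-\log p_\mu(y\mid f,r)\bigr|.
\end{equation}
With infima taken over all finite nonnegative measures on $[-M,M]$, the optimal scale-free and scale-dependent errors are
\begin{equation}
\Efree(M)\coloneqq\inf_\nu\sup_{r\in[r_0,r_1]}\Err(\nu,r),
\qquad
\Edep(M)\coloneqq\sup_{r\in[r_0,r_1]}\inf_\nu\Err(\nu,r).
\end{equation}
Thus $\Edep\le\Efree$, with equality when $r_0=r_1$. The infima include all densities and all quadrature rules with nonnegative weights.

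\subsection{Scale-free weights}\label{sec:free}

The first construction adds a small oscillating correction to $\phi$. For $\alpha\in(0,1]$, let $S_\alpha$ be the closed sector $\{z\in\C:|\arg z|\le\alpha\pi/2\}$, including its apex, and set
\begin{equation}\label{eq:kappa}
\kappa(\alpha)\coloneqq\frac{\pi}{4\int_0^{\pi/2}\cos^{2\alpha}t\,dt}
=\frac{\sqrt\pi}{2}\,\frac{\Gamma(\alpha+1)}{\Gamma(\alpha+1/2)}.
\end{equation}
This function is continuous and increases from $\kappa(0+)=1/2$ to $\kappa(1)=1$.

Fix also $a\ge0$ and $\delta\in(0,1)$, and put $L=(1-\delta)M$. Using principal branches, define
\begin{equation}\label{eq:W}
W(z)\coloneqq\exp\left\{-\frac{2\kappa(\alpha)L^2}{\pi}\int_0^1\arccos\Bigl(\bigl(\sqrt s\,L/z\bigr)^{1/\alpha}\Bigr)\,ds\right\},
\qquad z\in S_\alpha\setminus[0,L].
\end{equation}
For $0<x<L$ let
\begin{equation}\label{eq:q}
q(x)\coloneqq\frac{\Im W(x+i0)}{\pi}\int_{M-a}^\infty\frac{2t}{x^2-t^2}\,\frac{\phi(a+t)}{W(t)}\,dt,
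\end{equation}
and let $q=0$ elsewhere. The reweighted density is
\begin{equation}\label{eq:w}
w(\xi)\coloneqq\phi(\xi)+q(|\xi|-a),\qquad|\xi|\le M.
\end{equation}

\begin{lemma}\label{lem:weight}
Fix $\alpha$, $a$ and $\delta$. There is $c>0$ such that the following holds for all large $M$. First, $|w/\phi-1|\le e^{-cM^2}$ on $[-M,M]$. Second, let $G$ be continuous on $\R$, and suppose that the two functions $z\mapsto G(\pm(a+z))$, $z\ge0$, extend holomorphically to a neighborhood of $S_\alpha$ and are bounded by $\|G\|$ on $S_\alpha$. Then
\begin{equation}
\left|\int_\R G\phi\,d\xi-\int_{-M}^MGw\,d\xi\right|\le\|G\|\,e^{-\kappa(\alpha)L^2}.
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:weight}. For large $M$ the density $w$ is positive, and it involves no network parameters. Hence $\log w$ can take the place of $\log\phi$ in the log-integrand of NGMM without affecting differentiability in $(\theta,\psi)$.

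\subsection{Scale-dependent weights}\label{sec:dep}

The second construction uses the fact that the conditional likelihood is a rational function of $e^{r\xi}$. Let
\[
\beta=\tanh(B/2),\qquad\beta'=\sech(B/2),\qquad K=\mathrm K(\beta),\qquad K'=\mathrm K(\beta'),
\]
where $\mathrm K(k)=\int_0^{\pi/2}(1-k^2\sin^2t)^{-1/2}dt$ is the complete elliptic integral of the first kind. Define
\begin{equation}\label{eq:Theta}
\Theta(t)\coloneqq\frac{\pi}{4K}\int_t^\infty\frac{ds}{\sqrt{1+\beta'^2\sinh^2(s/2)}},
\qquad Z(t)\coloneqq\cos\Theta(t).
\end{equation}
The substitution $x=\tanh(s/2)$ shows that $\Theta(-\infty)=\pi$. Therefore $Z$ is an odd increasing bijection from $\R$ to $(-1,1)$.

For $r>0$, take the $d$-point Gauss rule for the distribution of $Z(r\xi)$ under $\mu$, and map its nodes back to the $\xi$-axis. This gives a symmetric probability measure $\nu_{d,r}$ with $d$ atoms such that
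\begin{equation}\label{eq:exact}
\int Q(Z(r\xi))\,\nu_{d,r}(d\xi)=\int Q(Z(r\xi))\,\mu(d\xi)
\qquad\text{for all polynomials $Q$ of degree at most $2d-1$.}
\end{equation}
The moments $r^{-1}\int Z(t)^k\phi(t/r)\,dt$ are real-analytic in $r>0$, and the zeros of orthogonal polynomials are simple. Hence, for fixed $d$, the objective $\log p_{\nu_{d,r}}(y\mid f,r)$ is real-analytic in $(f,r)$.

The largest node of the Gauss--Hermite rule grows like $\sqrt d$. The next lemma, proved in Appendix~\ref{app:node}, shows that the largest node of $\nu_{d,r}$ grows only like $(2/r)\log d$.

\begin{lemma}\label{lem:node}
Let $\xi_{d,r}$ be the largest atom of $\nu_{d,r}$. Uniformly for $r$ in compact subsets of $(0,\infty)$,
\begin{equation}
\Theta(r\xi_{d,r})=(1+o(1))\,\frac{2\log d}{r^2d}\qquad\text{as }d\to\infty.
\end{equation}
\end{lemma}

\section{Analysis of approximation error}\label{sec:theory}

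Throughout, $B$, $r_0$ and $r_1$ are fixed and $M\to\infty$. The group size $n\ge1$ may be fixed, or may grow with $M$ as indicated in each statement. As a baseline, plain truncation has worst-case error $\exp\{-(1/2+o(1))M^2\}$ when $n=o(M^2)$; see Appendix~\ref{app:prelim}.

\subsection{Scale-free error}

Our first theorem identifies the best exponent when one set of weights is used for a range of scales (see Appendix~\ref{app:free} for the proof).

\begin{theorem}[Optimal scale-free rate]\label{thm:free}
Let $r_0<r_1$ and $n=o(M^2)$. Then
\begin{equation}
\lim_{M\to\infty}\frac{-\log\Efree(M)}{M^2}=
\begin{cases}
1,&r_0>0,\\
\kappa_B\coloneqq\kappa(\alpha_B),&r_0=0,
\end{cases}
\qquad\text{where }\ \alpha_B\coloneqq\frac2\pi\arctan\frac\pi B .
\end{equation}
Densities of the form \eqref{eq:w} achieve every smaller exponent.
\end{theorem}

The two cases reflect the position of the poles of $\xi\mapsto\sigma(f+r\xi)$, which lie at $(-f+i\pi j)/r$ for odd $j$. When $r_0>0$, they stay within a bounded distance of the imaginary axis. When $r_0=0$, they fill two cones around that axis, and less room remains for analytic continuation. For example, $\kappa_B=\pi/4$ when $B=\pi$. Since $\kappa_B\to1/2$ as $B\to\infty$, the exponent of \citet{ssb} is the largest that scale-free weights can guarantee for every bounded range of network outputs.

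\subsection{Scale-dependent error}

Allowing the weights to follow the scale changes the order of the error (see Appendix~\ref{app:dep} for the proof).

\begin{theorem}[Optimal scale-dependent rate]\label{thm:dep}
Let $0<r_0\le r_1$ and $n=o(Me^{r_0M/2})$. Then
\begin{equation}
-\log\Edep(M)=(c_B+o(1))\,\frac{M}{r_0}\,e^{r_0M/2},
\qquad c_B\coloneqq\sech(B/2)\,\mathrm K\bigl(\sech(B/2)\bigr).
\end{equation}
The rules $\nu_{d,r}$, with $d$ depending on $M$ but not on $r\in[r_0,r_1]$, achieve every smaller constant.
\end{theorem}

By Theorem~\ref{thm:free}, a single set of weights cannot keep this rate on any interval of scales, however short. The assumption $r_0>0$ is also needed, as the following proposition shows (see Appendix~\ref{app:zero}).

\begin{proposition}[Vanishing scales]\label{prop:zero}
Let $0=r_0<r_1$ and $n=o(M^2)$. Then $-\log\Edep(M)\asymp M^2$.
\end{proposition}

\begin{remark}
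The upper bounds are uniform in the responses. They therefore bound the gap between the exact and approximate average log-likelihoods, both in the sample and in the population, uniformly over networks with outputs in the stated ranges. The lower bounds already hold for the predicted probability of a single observation from a new group.
\end{remark}

\begin{remark}
Suppose that $0<r_0<r_1$ and that $n$ is fixed. As $\varepsilon\to0$, the radius needed for error $\varepsilon$ is asymptotic to $\sqrt{2\log(1/\varepsilon)}$ with plain truncation, to $\sqrt{\log(1/\varepsilon)}$ with the best scale-free weights, and to $(2/r_0)\log\log(1/\varepsilon)$ with the best scale-dependent weights.
\end{remark}

\section{Discussion}\label{sec:discussion}

We have determined how far nonnegative reweighting can improve the truncation rate of the logistic NGMM with bounded outputs. When the scale ranges over an interval away from zero, scale-free weights can square the error and can do no better. Weights that follow the scale make the error doubly exponential. The lower bounds hold for arbitrarily many nodes, so they cannot be overcome by a more accurate numerical solver on the same interval.

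The results concern the radius of integration and not the running time. The rule in Theorem~\ref{thm:dep} uses of order $\log(1/\varepsilon)$ nodes to reach error $\varepsilon$, which is exponentially many in $M$. The statements are asymptotic for fixed $B$, and we have not studied the gains numerically at moderate $M$. They also do not apply to adaptive quadrature, whose nodes and weights depend on the responses.

We have not identified the constant in Proposition~\ref{prop:zero}. The optimal rates also remain open for other links, and for random-effects covariates that vary within a group, where the integral is multivariate.

\appendix

\section{Proofs}\label{app:proofs}

The letters $c$ and $A$ denote positive constants that may change from line to line. They may depend on $B,r_0,r_1$ and on fixed auxiliary parameters such as $\alpha$ and $\delta$, but not on $M$, $n$, $d$ or $\nu$. We write $\|Q\|_\infty$ for the maximum modulus of a polynomial on $[-1,1]$, or of a trigonometric polynomial on $\R$.

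\subsection{Preliminaries}\label{app:prelim}

\paragraph{Absolute and logarithmic errors.}
Restricting the integral in \eqref{eq:lik} to $|\xi|\le1$ gives
\begin{equation}\label{eq:plower}
p_\mu(y\mid f,r)\ge\mu([-1,1])\,\sigma(-B-r_1)^n\ge c^n.
\end{equation}
Hence an absolute error $\Delta$ in the likelihood gives a logarithmic error of at most $2c^{-n}\Delta$, once $c^{-n}\Delta\le1/2$. For plain truncation, the absolute errors are nonnegative and sum over $y$ to $\mu(|\xi|>M)$. The largest relative error thus lies between $\mu(|\xi|>M)$ and $c^{-n}\mu(|\xi|>M)$, which gives the baseline stated in \S\ref{sec:theory}.

For the lower bounds, define for a probability measure $\nu$
\[
e(\nu,r)\coloneqq\sup_{|f|\le B}\left|\int\sigma(f+r\xi)\,(\mu-\nu)(d\xi)\right|.
\]
Let $\nu$ be a nonnegative measure with $E=\Err(\nu,r)\le1$, and let $\bar\nu=\nu/\nu(\R)$. Sum the inequalities $e^{-E}p_\mu\le p_\nu\le e^Ep_\mu$, first over all $y$ with $y_1=1$ and then over all $y$. Taking the ratio gives
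\begin{equation}\label{eq:reduce}
e(\bar\nu,r)\le e^{2E}-1\le7\Err(\nu,r).
\end{equation}
It therefore suffices to bound $e(\nu,r)$ from below for probability measures on $[-M,M]$.

\paragraph{A potential.}
Fix $\alpha\in(0,1]$ and write $\kappa=\kappa(\alpha)$. For $s,u>0$, set
\[
h_s(u)\coloneqq\frac2\pi\arccos\Bigl(\min\bigl\{1,(s/u)^{1/(2\alpha)}\bigr\}\Bigr),
\qquad V(u)\coloneqq\kappa\int_0^1h_s(u)\,ds,
\qquad D(u)\coloneqq\frac u2-V(u).
\]
The function $h_s(u)$ takes values in $[0,1]$, is nonincreasing in $s$, and vanishes for $s\ge u$. Integrating over its level sets gives $\int_0^uh_s(u)\,ds=(2u/\pi)\int_0^{\pi/2}\cos^{2\alpha}t\,dt=u/(2\kappa)$. Consequently,
\begin{equation}\label{eq:D}
D(u)=0\quad(u\le1),\qquad\quad D(u)=\kappa\int_1^uh_s(u)\,ds>0\quad(u>1).
\end{equation}
As $u\downarrow1$ we have $D(u)\le\kappa(u-1)h_1(u)=o(u-1)$. Since $V\le\kappa$, we also have $D(u)/u\to1/2$ as $u\to\infty$.

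\paragraph{Two complex inequalities.}
For $\tau>0$, the principal square root satisfies
\begin{equation}\label{eq:sqrt}
\Re\sqrt{\tau^2-z^2}\ge|\Im z|,
\end{equation}
because $2(\Re\sqrt{\tau^2-z^2})^2=|\tau^2-z^2|+\tau^2-\Re z^2\ge|z|^2-\Re z^2$. In addition,
\begin{equation}\label{eq:arccos}
0\le\Re\arccos z\le\pi/2\qquad\text{for }\Re z\ge0.
\end{equation}
The value is $\pi/2$ on the imaginary axis, and it is $0$ on both sides of the cut $[1,\infty)$.

\subsection{Proof of Lemma \ref{lem:weight}}\label{app:weight}

\begin{proof}
The function $W$ is holomorphic in the interior of $S_\alpha\setminus[0,L]$ and satisfies $W(\bar z)=\overline{W(z)}$. Away from the origin, it is continuous up to the two boundary rays and up to each side of the slit. By \eqref{eq:arccos}, $|W|\le1$ everywhere and $|W|=e^{-\kappa L^2}$ on the rays. On the positive axis,
\begin{equation}\label{eq:Wreal}
|W(x\pm i0)|=\exp\{-L^2V(x^2/L^2)\}=\exp\{-x^2/2+L^2D(x^2/L^2)\},
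\end{equation}
and $W(x)>0$ for $x>L$.

Fix $t>L$. The kernel $2t/(z^2-t^2)$ has one pole in $S_\alpha$, at $z=t$, with residue $1$. It is $O(|z|^{-2})$ at infinity. By scaling, the integral of its modulus over the rays is finite and independent of $t$. Applying Cauchy's theorem to $G(a+z)W(z)\,2t/(z^2-t^2)$ on the slit sector yields
\begin{equation}\label{eq:carleman}
\left|G(a+t)W(t)-\frac1\pi\int_0^LG(a+x)\,\Im W(x+i0)\,\frac{2t}{x^2-t^2}\,dx\right|\le A\|G\|e^{-\kappa L^2}.
\end{equation}

For large $M$ and $t\ge M-a$, we have $t^2/L^2\ge1+\delta$. The properties of $D$ give $D(u)\ge cu$ for $u\ge1+\delta$. Using $\phi(a+t)\le e^{-t^2/2}$ and \eqref{eq:Wreal}, we obtain
\[
T\coloneqq\int_{M-a}^\infty\frac{\phi(a+t)}{W(t)}\,dt\le\int_{M-a}^\infty e^{-ct^2}dt\le e^{-c'M^2}
\]
for some $c'>0$. Multiply \eqref{eq:carleman} by $\phi(a+t)/W(t)$ and integrate over $t\ge M-a$. This gives
\[
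\left|\int_M^\infty G\phi\,d\xi-\int_0^LG(a+x)q(x)\,dx\right|\le AT\|G\|e^{-\kappa L^2}.
\]
The same bound holds for $G(-\xi)$. For large $M$ we have $a+L\le M$ and $2AT\le1$, which proves the second claim.

For the first claim, the kernel in \eqref{eq:q} is at most $2/(M-a-L)\le1$ in modulus. Equations \eqref{eq:D} and \eqref{eq:Wreal} then give $|q(x)|\le Te^{-x^2/2}\le Te^{O(M)}\phi(a+x)$ for $0<x<L$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:node}}\label{app:node}

\begin{proof}
Let $\omega$ be the density of the angle $\Theta(r\xi)$ under $\mu$, so that $\omega(\Theta(t))=\phi(t/r)/(r|\Theta'(t)|)$. It is smooth and positive on $(0,\pi)$, and symmetric about $\pi/2$. From \eqref{eq:Theta}, as $t\to\infty$,
\begin{equation}\label{eq:Thetaasy}
\Theta(t)\sim\frac{\pi}{K\beta'}\,e^{-t/2},\qquad\frac{\Theta}{\Theta'}\to-2,\qquad\frac{\Theta''}{\Theta'}\to-\frac12.
\end{equation}
Writing $\vartheta=\Theta(t)$ and $\ell=4/r^2$, we obtain
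\begin{equation}\label{eq:logder}
\frac{\vartheta\,\omega'(\vartheta)}{\omega(\vartheta)}
=-\frac{\Theta}{\Theta'}\left(\frac t{r^2}+\frac{\Theta''}{\Theta'}\right)
\sim\ell\log\frac1\vartheta\qquad\text{as }\vartheta\downarrow0.
\end{equation}
This relation, and every estimate below, is uniform for $r$ in a compact subset of $(0,\infty)$.

Put $\vartheta_d=\Theta(r\xi_{d,r})$ and $z=\cos\vartheta$. Then $\cos\vartheta_d$ is the largest zero of the degree-$d$ polynomial $P_d(z)$ that is orthogonal with respect to $\omega(\vartheta)\,d\vartheta$. We must show that $\vartheta_d\sim\ell\log d/(2d)$. We use the following bound, which holds for any even trigonometric polynomial $U$ of degree at most $N$ and follows by bounding each Fourier coefficient:
\begin{equation}\label{eq:nik}
\|U\|_\infty\le\frac{2N+1}{\pi}\int_0^\pi|U|\,d\vartheta.
\end{equation}
Fix $\delta\in(0,1/4)$ and let $d$ be large.

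\emph{Lower bound on $\vartheta_d$.}
Let $k$ be the largest even integer not exceeding $(1-2\delta)\ell\log d$, and set
\[
m=\lceil d^{1-\delta}\rceil,\qquad N=2d+mk\sim2d,\qquad\vartheta_*=(1-\delta)k/N<\pi/(2m).
\]
Let $R$ be the multiple of $\sin^k(m\vartheta)$ that equals $\omega$ at $\vartheta_*$. On $(0,\pi/(2m)]$, Equation \eqref{eq:logder} gives $\omega'/\omega\ge k/\vartheta\ge R'/R$, so $\omega/R$ is nondecreasing there. The density $\omega$ increases near $0$, tends to $0$ at $0$, and is bounded below on compact subsets of $(0,\pi)$. Hence on $[\pi/(2m),\pi/2]$ we have $\omega\ge\omega(\pi/(2m))\ge R(\pi/(2m))=\max R$. With $z_*=\cos\vartheta_*$, symmetry about $\pi/2$ now gives
\begin{equation}\label{eq:compare}
(z^2-z_*^2)\,\omega\le(z^2-z_*^2)\,R\qquad\text{on }(0,\pi).
\end{equation}

Suppose that $\vartheta_d<\vartheta_*$, and let $P=P_d/(z^2-\cos^2\vartheta_d)$. By orthogonality, $\int(z^2-\cos^2\vartheta_d)P^2\omega=0$, so $\int(z^2-z_*^2)P^2\omega>0$. By \eqref{eq:compare}, the function $U=(z^2-z_*^2)P^2R$ has a positive integral over $(0,\pi)$. It is symmetric about $\pi/2$ and nonpositive on $[\vartheta_*,\pi-\vartheta_*]$. Therefore
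\begin{equation}\label{eq:mass}
\int_0^\pi|U|\,d\vartheta<4\int_0^{\vartheta_*}|U|\,d\vartheta.
\end{equation}

On the other hand, $U$ is a trigonometric polynomial of degree at most $N$ with a zero of order at least $k$ at $0$. Consider the function from Kapteyn's inequality for Bessel functions,
\[
\Xi(\zeta)=\frac{\zeta\exp\sqrt{1-\zeta^2}}{1+\sqrt{1-\zeta^2}},
\qquad\zeta\in\C\setminus\bigl((-\infty,-1]\cup[1,\infty)\bigr).
\]
It has modulus $1$ on the cuts, and its only zero is a simple zero at $0$. By \eqref{eq:sqrt}, $|\Xi(\zeta)|\ge\frac12e^{|\Im\zeta|}$ for large $|\zeta|$. Since $|U(\vartheta)|\le\|U\|_\infty e^{N|\Im\vartheta|}$, the function $U(k\zeta/N)/\Xi(\zeta)^k$ is bounded and holomorphic on the cut plane. By the maximum principle its modulus is at most $\|U\|_\infty$.

On $(0,1)$ we have $\Xi'/\Xi=\sqrt{1-\zeta^2}/\zeta>0$, so $\Xi(1-\delta)<1$ and $|U|\le\Xi(1-\delta)^k\|U\|_\infty$ on $[0,\vartheta_*]$. By \eqref{eq:nik}, the right side of \eqref{eq:mass} is at most $Ak\,\Xi(1-\delta)^k\int_0^\pi|U|$. As $k\to\infty$, this is a contradiction. Hence
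\[
\vartheta_d\ge\vartheta_*\sim(1-\delta)(1-2\delta)\,\frac{\ell\log d}{2d}.
\]

\emph{Upper bound on $\vartheta_d$.}
Let $\lambda=\lceil(1+2\delta)\ell\log d/2\rceil$ and $\vartheta^*=(1+3\delta)\lambda/d$. Now let $R$ be the multiple of $\sin^{2\lambda}\vartheta$ that equals $\omega$ at $\vartheta^*$. The function $\tan\vartheta\cdot\omega'/\omega$ is bounded near $\pi/2$, because $\omega'(\pi/2)=0$. By \eqref{eq:logder}, it is therefore at most $2\lambda$ on $[d^{-1-\delta},\pi/2)$, and $\omega/R$ is nonincreasing there. With $z^*=\cos\vartheta^*$, this gives
\begin{equation}\label{eq:compare2}
(z^2-z^{*2})\,\omega\ge(z^2-z^{*2})\,R\qquad\text{on }[d^{-1-\delta},\pi-d^{-1-\delta}].
\end{equation}

The Gegenbauer polynomial $C_d^{(\lambda)}(z)$ is orthogonal with respect to $R\,d\vartheta$. The function $u=\sin^\lambda\vartheta\cdot C_d^{(\lambda)}(\cos\vartheta)$ satisfies
\[
u''+\left((d+\lambda)^2-\frac{\lambda(\lambda-1)}{\sin^2\vartheta}\right)u=0
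\]
\citep[\S4.7]{szego}. On the interval $[(1+\delta)\lambda/d,(1+2\delta)\lambda/d]$, the coefficient of $u$ is at least $cd^2$. This interval has length $\delta\lambda/d$ and $\lambda\to\infty$, so Sturm's comparison theorem gives a zero $\vartheta_0$ of $u$ in it.

Let $P=C_d^{(\lambda)}/(z^2-\cos^2\vartheta_0)$ and $I=\int_0^\pi P^2R$. By orthogonality,
\[
\int_0^\pi(z^2-z^{*2})P^2R=(\sin^2\vartheta^*-\sin^2\vartheta_0)\,I\ge c\,\vartheta^{*2}I.
\]
On the two end intervals omitted from \eqref{eq:compare2}, we have $0\le z^2-z^{*2}\le\vartheta^{*2}$, and $P^2R\le AdI$ by \eqref{eq:nik}. Hence
\[
\int_0^\pi(z^2-z^{*2})P^2\omega\ge(c-2Ad^{-\delta})\,\vartheta^{*2}I>0.
\]
The polynomial $(z^2-z^{*2})P^2$ has degree $2d-2$, so the Gauss rule integrates it exactly. Some node must then satisfy $|z|>z^*$, and so
\[
\vartheta_d<\vartheta^*\sim(1+2\delta)(1+3\delta)\,\frac{\ell\log d}{2d}.
\]
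Letting $\delta\downarrow0$ in the two bounds proves the lemma.
\end{proof}

\subsection{Proof of Theorem \ref{thm:free}}\label{app:free}

\subsubsection{Upper bound}

If $r_0>0$, take $\alpha=1$ and $a=(B+1)/r_0$. Then $\Re(f+r(a+z))\ge1$ for $z\in S_\alpha$, $|f|\le B$ and $r\ge r_0$. If $r_0=0$, take any $\alpha<\alpha_B$ and $a=0$. Then $f+rz\in-B+S_\alpha$, and $\tan(\alpha\pi/2)<\pi/B$.

In both cases these arguments stay a positive distance from the poles $i\pi j$, $j$ odd, of $\sigma$. So $\sigma(\pm(f+r(a+z)))$ is bounded by a constant $A$ on $S_\alpha$. The family $\{G_{y,f,r}\}$ is invariant under $\xi\mapsto-\xi$, so Lemma~\ref{lem:weight} applies with $\|G\|=A^n$. By \eqref{eq:plower} and $n=o(M^2)$, the measure $\nu=w\,d\xi$ satisfies
\[
\sup_{r\in[r_0,r_1]}\Err(\nu,r)\le\exp\bigl\{-\bigl((1-\delta)^2\kappa(\alpha)-o(1)\bigr)M^2\bigr\}.
\]
Let $\delta\downarrow0$ and, when $r_0=0$, let $\alpha\uparrow\alpha_B$.

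\subsubsection{From logistic integrals to the Cauchy transform}

Let $\nu$ be any probability measure on $[-M,M]$. Let $\mu'$ be $\mu$ conditioned on $[-2M,2M]$, and set
\[
\eta=\mu'-\nu,\qquad
\varepsilon=e^{-2M^2}+\sup_{r\in[r_0,r_1]}e(\nu,r),\qquad
C(\zeta)=\int\frac{\eta(d\xi)}{\xi-\zeta}.
\]
The signed measure $\eta$ has total mass $0$ and total variation at most $2$. Since $\mu(|\xi|>2M)\le e^{-2M^2}$, we have $|\int\sigma(f+r\xi)\,d\eta|\le\varepsilon$ for all $|f|\le B$ and $r\in[r_0,r_1]$.

For $b>0$, consider the domain
\[
\Omega_{\alpha,b}=\{\zeta\ne\pm ib:\ |\arg(\zeta^2+b^2)|<\alpha\pi\}.
\]
It contains $\R$. Its boundary consists of the four arcs $\zeta^2=-b^2+te^{\pm i\alpha\pi}$, $t\ge0$. For $\alpha=1$ these arcs are the two sides of each of the slits $\pm i[b,\infty)$.

\begin{lemma}\label{lem:cauchy}
Assume $r_0<r_1$. Let $\alpha=1$ if $r_0>0$, and let $\alpha\in(\alpha_B,1)$ if $r_0=0$. There is $b>0$, independent of $M$ and $\nu$, such that, uniformly in $\nu$ and in $\zeta\in\partial\Omega_{\alpha,b}$,
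\[
|C(\zeta)|\le\varepsilon\,e^{o(M^2)}/|\zeta|.
\]
\end{lemma}

\begin{proof}
The partial fraction expansion of $\tanh(t/2)=2\sigma(t)-1$ gives, for $u\in\R$ and $v>0$,
\begin{equation}\label{eq:F}
F(u,v)\coloneqq\frac\pi v\int\sigma\Bigl(\frac{\pi(\xi-u)}v\Bigr)\,\eta(d\xi)
=\sum_{j\ge1\text{ odd}}\bigl[C(u+ijv)+C(u-ijv)\bigr].
\end{equation}
By the definition of $\varepsilon$,
\begin{equation}\label{eq:Fsmall}
|F(u,v)|\le\pi\varepsilon/v\qquad\text{whenever }\pi/v\in[r_0,r_1]\text{ and }|u|\le Bv/\pi.
\end{equation}
We need to isolate a single term of the sum in \eqref{eq:F}.

\medskip\noindent\emph{Case $r_0=0$.}
The bound \eqref{eq:Fsmall} holds on the region $\mathcal W=\{u+iv:v\ge\pi/r_1,\ |u|\le Bv/\pi\}$, which is stable under $v\mapsto jv$ for $j\ge1$. Since $\eta(\R)=0$ and $|\sigma'|\le1/4$, we also have $|F(u,v)|\le\pi^2M/v^2$. For fixed $u$ we have $\Re C(u+iv)=O(v^{-2})$, so M\"obius inversion over the odd integers applies to \eqref{eq:F}. As the M\"obius function is bounded by $1$, on $\mathcal W$ we get
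\[
2|\Re C(u+iv)|\le\sum_{j\ge1\text{ odd}}|F(u,jv)|
\le\frac Av\sum_{j\ge1}\min\Bigl\{\frac\varepsilon j,\frac M{j^2}\Bigr\}
\le\frac{AM^2\varepsilon}v,
\]
where the last step uses $\varepsilon\ge e^{-2M^2}$.

Since $\alpha>\alpha_B$, there are $b_0,c>0$ with the following property. If $|\zeta|\ge b_0$ and $\alpha\pi/2\le\arg\zeta\le\pi-\alpha\pi/2$, then the disc of radius $c|\zeta|$ about $\zeta$ lies in $\mathcal W$, and $v\ge c|\zeta|$ on that disc. The gradient estimate for the harmonic function $\Re C$ gives $|C'(\zeta)|\le AM^2\varepsilon/|\zeta|^2$ for such $\zeta$. Integrating along the ray from $\zeta$ to infinity gives $|C(\zeta)|\le AM^2\varepsilon/|\zeta|$. The same bound holds at $\bar\zeta$. On $\partial\Omega_{\alpha,b}$ we have $|\arg\zeta^2|\ge\alpha\pi$ and $|\zeta|^2\ge b^2\sin(\min\{\alpha\pi,\pi/2\})$, so it suffices to take $b$ large.

\medskip\noindent\emph{Case $r_0>0$.}
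Now $v$ is confined to $[v_-,v_+]=[\pi/r_1,\pi/r_0]$, and we separate the terms by differentiation. Let $N=2\lceil M^{7/4}\rceil$.

\emph{Step 1: the derivatives of $F$ are small.}
On the rectangle $\mathcal R=[-B/r_1,B/r_1]\times[v_-,v_+]$ we have $|F|\le r_1\varepsilon$. If $(u,v)$ lies in a small fixed complex neighborhood of $\mathcal R$ and $\xi$ is real, then $\pi(\xi-u)/v$ lies within distance $1$ of the set $\{|\Im t|\le|\Re t|\}$. It thus stays away from the poles of $\sigma$, so $F$ is holomorphic and bounded by a constant on that neighborhood.

Rescale $\mathcal R$ to $[-1,1]^2$ and expand $F$ in products $T_pT_q$ of Chebyshev polynomials. The coefficients are bounded by $A\min\{\varepsilon,e^{-c(p+q)}\}$; for the second bound, apply Theorem~8.1 of \citet{trefethen} in each variable. Markov's inequality gives $\|T_p^{(k)}\|_\infty\le p^{2k}$. Hence every partial derivative of $F$ of order $N$ is bounded on $\mathcal R$ by
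\begin{equation}\label{eq:deriv}
A^N\sum_{p,q\ge0}(p+q)^{2N}\min\{\varepsilon,e^{-c(p+q)}\}\le\varepsilon\,e^{O(N\log M)}=\varepsilon\,e^{o(M^2)}.
\end{equation}
Here we split the sum at $p+q=M^3$. The terms beyond that point add up to at most $e^{-cM^3/2}\le\varepsilon$.

\emph{Step 2: isolating one term.}
Define
\[
\Psi(\zeta)=\frac{\zeta^{N+1}C^{(N)}(\zeta)}{N!}=\int\Bigl(\frac{\zeta}{\xi-\zeta}\Bigr)^{N+1}\eta(d\xi).
\]
The series \eqref{eq:F} converges locally uniformly for complex $(u,v)$ near $\mathcal R$, so it may be differentiated term by term. For $0\le p\le N-1$,
\begin{equation}\label{eq:moments}
\partial_v^p\partial_u^{N-p}F(0,v)=N!\sum_{j\in\mathbb Z\text{ odd}}(ij)^p\,\frac{\Psi(ijv)}{(ijv)^{N+1}}.
\end{equation}
Since $v_-<v_+$, the intervals $[kv_-,kv_+]$ with $k\ge1$ odd cover a half-line $[b,\infty)$. This defines $b$. Let
\[
S=\sup_{|t|\ge b}|\Psi(it)|\le2.
\]

There are $N$ odd integers in $(-N,N)$. For odd $k$ with $1\le k\le N/9$, let $\Lambda_k$ be the polynomial of degree $N-1$ that equals $1$ at $k$ and vanishes at the other $N-1$ of them. The moduli of its coefficients sum to at most $N^N$. In its Lagrange form, the denominator has modulus $2^{N-1}p!\,q!\ge(N-1)!$, for some $p,q$ with $p+q=N-1$. Pairing the nodes $\pm l$ in the numerator therefore gives
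\[
|\Lambda_k(j)|\le\frac{|j|^N}{(N-1)!\,|j-k|}\qquad\text{for }|j|>N.
\]
Take the linear combination of the identities \eqref{eq:moments} that replaces $(ij)^p$ by $\Lambda_k(j)$. By \eqref{eq:deriv}, for $v\in[v_-,v_+]$ and large $M$,
\[
|\Psi(ikv)|\le\varepsilon\,e^{o(M^2)}+\frac{S\,k^{N+1}}{(N-1)!}\sum_{|j|>N}\frac1{|j|\,|j-k|}.
\]
The sum is at most $1$, and $k^{N+1}/(N-1)!\le N^2(e/9)^N\le e^{-N}$ for large $N$. Put $Y=v_-N/9$. Every $t\in[b,Y]$ has the form $kv$ with $k$ and $v$ as above, and $|\Psi(-it)|=|\Psi(it)|$. Hence
\begin{equation}\label{eq:near}
|\Psi(it)|\le s\coloneqq\varepsilon\,e^{o(M^2)}+e^{-N}S\qquad\text{for }b\le|t|\le Y,
\end{equation}
where we may assume that $s\ge\varepsilon$.

\emph{Step 3: extension to $|t|>Y$.}
The function $\psi(z)=\Psi(4iM/z)$ is holomorphic for $|z|<2$, and $|\psi|\le2^{N+2}$ on the closed unit disc. Put $\tau=4M/Y=O(M^{-3/4})$ and $m=\lceil3M^2\rceil$. On the unit disc with the slits $[-1,-\tau]$ and $[\tau,1]$ removed, consider
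\[
\psi(z)\,(1-z^2)^m\exp\bigl(-2m\sqrt{\tau^2-z^2}\bigr).
\]
On the slits its modulus is at most $s$, by \eqref{eq:near}. On the unit circle $|1-z^2|=2|\Im z|$, so by \eqref{eq:sqrt} its modulus is at most
\[
2^{N+2}\bigl(2|\Im z|e^{-2|\Im z|}\bigr)^m\le2^{N+2}e^{-m}\le e^{-2M^2}\le s.
\]
The maximum principle gives $|\psi(z)|\le s(1-\tau^2)^{-m}e^{2m\tau}=s\,e^{O(M^{5/4})}$ for $z\in[-\tau,\tau]$. Together with \eqref{eq:near}, this shows that
\[
S\le e^{O(M^{5/4})}\bigl(\varepsilon\,e^{o(M^2)}+e^{-N}S\bigr).
\]
Since $N\ge M^{7/4}$, the last term can be absorbed on the left, so $S\le\varepsilon\,e^{o(M^2)}$.

Finally, $|C^{(N)}(it)|\le N!\,S\,|t|^{-N-1}$ for $|t|\ge b$. The function $C$ and all its derivatives vanish at infinity. Integrating $N$ times along the imaginary axis gives $|C(it)|\le S/|t|$.
\end{proof}

\subsubsection{Lower bound}

Take $\alpha$ and $b$ as in Lemma~\ref{lem:cauchy}, write $\kappa=\kappa(\alpha)$, and fix $\delta\in(0,1/2)$. We construct a test function that is nonpositive on $[-M,M]$ and has a large integral under $\mu'$. Set
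\[
M_b^2=M^2+b^2,\qquad J=\lceil M\rceil,\qquad\lambda=\frac{(1+\delta)\kappa M_b^2}{\pi J}.
\]
For $\zeta\in\Omega_{\alpha,b}$, let $u=(\zeta^2+b^2)/M_b^2$ and $\chi=u^{1/(2\alpha)}$, so that $\Re\chi>0$. Define
\[
\Pi(\zeta)=\prod_{j=1}^J\cosh^2\Bigl(\lambda\arccos\frac{(j/J)^{1/(2\alpha)}}{\chi}\Bigr),
\qquad
G(\zeta)=\frac{\chi-1}{(\chi+1)^2}\,\Pi(\zeta).
\]
The two boundary values of $\arccos$ on $[1,\infty)$ differ only in sign, and $\cosh$ is even. Hence $G$ is holomorphic on $\Omega_{\alpha,b}$, and it is continuous up to the boundary arcs except at $\pm ib$. By \eqref{eq:arccos},
\[
|G|\le\frac{e^{\pi\lambda J}}{|\chi+1|}\le\frac{e^{(1+\delta)\kappa M_b^2}}{\max\{1,|\chi|\}}.
\]
In particular, $G$ is bounded and decays at infinity, so it is represented on $\R$ by its Cauchy integral over $\partial\Omega_{\alpha,b}$. On the arc $\zeta^2=-b^2+te^{\pm i\alpha\pi}$ we have $|d\zeta|/|\zeta|\le A\,dt/(1+t)$ and $|\chi|=(t/M_b^2)^{1/(2\alpha)}$. The integral of $|d\zeta|/(|\zeta|\max\{1,|\chi|\})$ over the boundary is therefore $O(\log M)$, and Lemma~\ref{lem:cauchy} gives
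\begin{equation}\label{eq:Gupper}
\left|\int G\,d\eta\right|\le\frac1{2\pi}\int_{\partial\Omega_{\alpha,b}}|G|\,|C|\,|d\zeta|
\le\varepsilon\exp\bigl\{\bigl((1+\delta)\kappa+o(1)\bigr)M^2\bigr\}.
\end{equation}

Now let $\zeta=\xi$ be real. If $u\le j/J$, the $j$th factor of $\Pi$ is a squared cosine and lies in $[0,1]$. If $u\ge j/J$, it lies between $\frac14e^{\pi\lambda h_{j/J}(u)}$ and $e^{\pi\lambda h_{j/J}(u)}$. By monotonicity in $s$,
\[
\int_0^1h_s(u)\,ds-\frac1J\le\frac1J\sum_{j=1}^Jh_{j/J}(u)\le\int_0^1h_s(u)\,ds.
\]
Also $\phi(\xi)=\phi(0)e^{b^2/2}e^{-M_b^2u/2}$. Combining these facts with \eqref{eq:D}, we obtain
\begin{align*}
0\le\Pi\phi&\le Ae^{\delta M_b^2/2}&&\text{for }u\le1,\\
\Pi\phi&\ge\exp\bigl\{M_b^2\bigl(\delta u/2-(1+\delta)D(u)\bigr)-O(M)\bigr\}&&\text{for }u\ge1.
\end{align*}
Since $D(u)=o(u-1)$, there is a fixed interval $[u_1,u_2]\subset(1,2)$ on which $\delta u/2-(1+\delta)D(u)\ge\delta/2+c$. For large $M$ it corresponds to an interval of values of $\xi$ that lies in $(M,2M)$ and has length at least $cM$.

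The function $G$ is nonpositive for $|\xi|\le M$ and positive for $|\xi|>M$. By the last two estimates, its positive part dominates, and $\int G\,d\mu'\ge1$ for large $M$. On the other hand, $\int G\,d\nu\le0$. Comparing with \eqref{eq:Gupper} gives
\[
\varepsilon\ge\exp\bigl\{-\bigl((1+\delta)\kappa+o(1)\bigr)M^2\bigr\}.
\]
Since $(1+\delta)\kappa<2$, the term $e^{-2M^2}$ in the definition of $\varepsilon$ is negligible. By \eqref{eq:reduce}, the same lower bound holds for $\Efree(M)$. Let $\delta\downarrow0$ and, when $r_0=0$, let $\alpha\downarrow\alpha_B$. This completes the proof of Theorem~\ref{thm:free}. \qed

\subsection{Proof of Theorem \ref{thm:dep}}\label{app:dep}

\subsubsection{A conformal map}

With $x=\tanh(t/2)$ and $x_f=\tanh(f/2)\in[-\beta,\beta]$, we have
\begin{equation}\label{eq:rational}
\sigma(\pm(f+t))=\frac{(1\pm x_f)(1\pm x)}{2(1+x_fx)}.
\end{equation}
As functions of $x$, these are holomorphic on $\Omega=\C\setminus\{x\in\R:|x|\ge1/\beta\}$. They are bounded on compact subsets of $\Omega$, uniformly in $f$.

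The elliptic integral $v(x)=\int_0^x\{(1-s^2)(1-\beta^2s^2)\}^{-1/2}ds$ maps the upper half-plane conformally onto the rectangle $\{|\Re v|<K,\ 0<\Im v<K'\}$. It sends the real points with $|x|\ge1/\beta$ to the top side. Let
\[
\rho=\exp\{\pi K'/(2K)\},
\]
and let $\mathcal B_\rho$ be the open ellipse with foci $\pm1$ whose semi-axes sum to $\rho$. The map $v\mapsto\sin(\pi v/(2K))$ sends the rectangle onto the upper half of $\mathcal B_\rho$, with the top side going to the elliptic arc. By reflection, $z(x)=\sin(\pi v(x)/(2K))$ maps $\Omega$ conformally onto $\mathcal B_\rho$. This is Schwarz's classical map of the ellipse. The substitution $x=\tanh(s/2)$ in \eqref{eq:Theta} shows that $z(\tanh(t/2))=Z(t)$.

\begin{lemma}\label{lem:poly}
For every $r>0$, every probability measure $\nu$, and every polynomial $Q$ of degree at most $N$,
\[
\left|\int Q(Z(r\xi))\,(\mu-\nu)(d\xi)\right|\le\frac{2B}\pi\,\rho^N\|Q\|_\infty\,e(\nu,r).
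\]
\end{lemma}

\begin{proof}
Let $g(\zeta)=Q\bigl(z\bigl(\frac{\zeta-1}{\zeta+1}\bigr)\bigr)$, so that $g(e^t)=Q(Z(t))$. The function $g$ is holomorphic on the Riemann sphere outside the segment $[-e^B,-e^{-B}]$, and is continuous up to each side of it. By Bernstein's inequality for polynomials on $\mathcal B_\rho$, we have $|g|\le\rho^N\|Q\|_\infty$.

Collapse the contour in Cauchy's formula onto the segment, and parametrize the segment by $-e^{-f}$ with $|f|\le B$. Since $e^{-f}/(e^{-f}+e^t)=1-\sigma(f+t)$, we obtain
\[
g(e^t)=g(\infty)+\int_{-B}^B\bigl(1-\sigma(f+t)\bigr)\,\tilde g(f)\,df.
\]
Here $\tilde g$ is the jump of $g$ across the segment divided by $\pm2\pi i$, so $|\tilde g|\le\rho^N\|Q\|_\infty/\pi$. Set $t=r\xi$ and integrate against $\mu-\nu$, which has total mass zero.
\end{proof}

For the rest of the proof, let
\[
d_M=\frac{K\beta'}{\pi}\,\frac M{r_0}\,e^{r_0M/2},
\qquad\text{so that}\qquad
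2d_M\log\rho=c_B\,\frac M{r_0}\,e^{r_0M/2}.
\]
If $d\sim sd_M$ for a fixed $s>0$, then $\log d\sim r_0M/2$. Lemma~\ref{lem:node} and \eqref{eq:Thetaasy} give, uniformly for $r\in[r_0,r_1]$,
\begin{equation}\label{eq:ratio}
\frac{\Theta(r\xi_{d,r})}{\Theta(rM)}=\frac{1+o(1)}s\,\Bigl(\frac{r_0}r\Bigr)^2e^{(r-r_0)M/2}.
\end{equation}

\subsubsection{Upper bound}

Fix $\delta\in(0,1)$ and take $d=\lfloor(1-\delta)d_M\rfloor$. For $M\ge4/r_0$ and $r\ge r_0$, we have $(r_0/r)^2e^{(r-r_0)M/2}\ge1$. So the ratio in \eqref{eq:ratio} exceeds $1$ for large $M$. Since $\Theta$ is decreasing, all the measures $\nu_{d,r}$ with $r\in[r_0,r_1]$ are then supported on $[-M,M]$.

Fix $\rho_1\in(1,\rho)$. By \eqref{eq:rational}, the likelihood $G_{y,f,r}$, viewed as a function of $z=Z(r\xi)$, is holomorphic on $\mathcal B_{\rho_1}$ and bounded there by $A^n$. By Bernstein's approximation theorem \citep[Theorem~8.2]{trefethen}, it differs on $[-1,1]$ from a polynomial of degree $2d-1$ by at most $2A^n\rho_1^{-(2d-1)}/(\rho_1-1)$. Equations \eqref{eq:exact} and \eqref{eq:plower}, together with $n=o(d)$, give
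\[
\sup_{r\in[r_0,r_1]}\Err(\nu_{d,r},r)\le\rho_1^{-2d}e^{o(d)}.
\]
Let $\rho_1\uparrow\rho$ and $\delta\downarrow0$.

\subsubsection{Lower bound}

Fix $\delta>0$, and take $r=r_0$ and $d=\lceil(1+\delta)d_M\rceil$. Put $z_d=Z(r\xi_{d,r})$ and $z_M=Z(rM)$. The ratio in \eqref{eq:ratio} tends to $1/(1+\delta)$, and both angles are of order $\log d/d$. Hence $z_d-z_M\ge d^{-2}$ for large $M$.

Let $P_d$ and $\omega$ be as in Appendix~\ref{app:node}. Let $P$ be the multiple of $P_d/(z-z_d)$ with $\int P(Z(r\xi))^2\,d\mu=1$, and set $Q=(z-z_M)P^2$. By orthogonality,
\[
\int Q(Z(r\xi))\,d\mu=z_d-z_M\ge d^{-2}.
\]
In contrast, $\int Q(Z(r\xi))\,d\nu\le0$ for every probability measure $\nu$ on $[-M,M]$.

It remains to bound $\|Q\|_\infty\le2\|P\|_\infty^2$. By Bernstein's inequality for trigonometric polynomials, $|P(\cos\vartheta)|\ge\|P\|_\infty/2$ on a subinterval of $[0,\pi]$ of length $1/(2d)$. At least half of this subinterval is at distance $1/(4d)$ or more from $\{0,\pi\}$. Integrating \eqref{eq:logder} shows that $\omega\ge e^{-O(\log^2d)}$ there. The normalization of $P$ therefore forces $\|P\|_\infty^2\le e^{O(\log^2d)}$.

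Lemma~\ref{lem:poly} now gives $e(\nu,r_0)\ge\rho^{-2d}e^{-o(d)}$. Apply \eqref{eq:reduce} and let $\delta\downarrow0$. This completes the proof of Theorem~\ref{thm:dep}. \qed

\subsection{Proof of Proposition \ref{prop:zero}}\label{app:zero}

\begin{proof}
Theorem~\ref{thm:free} gives $\Edep(M)\le\Efree(M)\le e^{-cM^2}$ for large $M$. For the reverse bound, take $r=1/M$, which lies in $[0,r_1]$ for large $M$. Let $z_1=Z(1)$ and $z_2=Z(2)$, so that $0<z_1<z_2<1$, and set $Q(z)=(z^2-z_1^2)z^{2k}$. Then $\|Q\|_\infty\le1$, and $Q(Z(r\xi))\le0$ for $|\xi|\le M$. If $k=\lceil AM^2\rceil$ with a sufficiently large constant $A$, then
\[
\int Q(Z(r\xi))\,d\mu\ge(z_2^2-z_1^2)\,z_2^{2k}\,\mu(|\xi|>2M)-z_1^{2k}\ge z_1^{2k}.
\]
By Lemma~\ref{lem:poly}, every probability measure $\nu$ on $[-M,M]$ satisfies $e(\nu,1/M)\ge c\,(z_1/\rho)^{2k}=e^{-O(M^2)}$. Equation \eqref{eq:reduce} finishes the proof.
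\end{proof}

\end{document}
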